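# Tight Runtime Bounds for the Compact Genetic Algorithm on Time-Linkage OneMax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Zhang, Chen, and Yao (GECCO 2021) bounded the expected runtime of the compact genetic algorithm (cGA) on the time-linkage problem OneMax$_{(0,1^n)}$ by $O(n^{2.5}\mu)$, which gives $O(n^3\log n)$ at best. They left open the problems with other weights, more linked bit positions, and more historical steps. We analyze these problems for the cGA with the standard borders, well-behaved frequencies, and polynomial population size $\mu$.

Add to OneMax any linear function of a constant number of previous solutions. Suppose it has a constant number $z\ge1$ of negative weights, lying in $k$ distinct bit positions. For a sufficiently large constant $C$ and $\mu\ge C\sqrt n\ln n$, we prove that the expected runtime is
$$\Theta\big(\mu\sqrt n+n^k\min\{\mu,n\}^{z-k}\big).$$
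If $k\ge2$ or $z\ge3$, this holds down to $\mu=C\ln n$. In particular, the earlier bound is too large by a factor of $\Theta(n^2)$, and the best runtime on OneMax$_{(0,1^n)}$ is $\Theta(n\log n)$.

We also consider linking the first bit over $\ell$ steps, where $\ln n\le\ell\le n$. The expected runtime is then polynomial for $C\ln n\le\mu=O(\log n)$. It is superpolynomial for $\mu=\omega(\log n)$ and for $\mu\le\frac1{40}\ln n$.

## 1 Introduction

In a *time-linkage* problem [Bos05], the value of a solution depends on the solutions chosen before it. The runtime analysis of such problems began with the benchmark OneMax$_{(0,1^n)}$ of Zheng, Chen, and Yao [ZCY21]. Its optimum is the string $1^n$ preceded by a solution whose first bit is $0$.

Zheng, Zhang, Chen, and Yao [ZZCY21] showed that non-elitist algorithms solve this benchmark in polynomial expected time. Their best guarantee is for the compact genetic algorithm (cGA): $O(n^{2.5}\mu)$ for polynomial population sizes $\mu=\Omega(\sqrt n\log n)$. They gave no lower bound for the cGA. As future work, they proposed problems with other weights, several linked positions, and several historical steps. Zheng and Yao [ZY23] later treated one linked bit with an arbitrary weight, for randomized local search and the $(1+1)$ EA. We know of no further result for the cGA on time-linkage problems.

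In this work, we treat the three proposed extensions together. We first add to OneMax a linear function of a constant number of previous solutions, with a constant number $z\ge1$ of negative weights in $k$ distinct positions. Each negative weight asks for a zero in the history. The first zero in a position costs a factor of $n$, and each further zero in the same position costs a factor of $\min\{\mu,n\}$. More precisely, for polynomial $\mu\ge C\sqrt n\ln n$ the expected runtime is $\Theta(\mu\sqrt n+n^k\min\{\mu,n\}^{z-k})$. When $k\ge2$ or $z\ge3$, this holds for all polynomial $\mu\ge C\ln n$, see Theorem 12. Here and below, $C$ is a sufficiently large constant, and we make the usual well-behaved frequency assumption.

For OneMax$_{(0,1^n)}$, the formula gives $\Theta(\mu\sqrt n)$. So the bound of [ZZCY21] can be improved by a factor of order $n^2$ and no further. The formula also shows that longer histories change which population size is good. If the first bit has to be $0$ in three previous steps, then $\mu\approx C\ln n$ gives $\Theta(n\log^2n)$, while $\mu\approx C\sqrt n\ln n$ gives $\Theta(n^2\log^2n)$. Intuitively, a zero in the winner lowers the corresponding frequency by $1/\mu$, and this makes the next zero in that position more likely.

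We then let the history grow, and require the first bit to be $0$ in each of the previous $\ell\le n$ steps. For $C\ln n\le\mu\le cn$, with $c>0$ a small constant, we bound the expected runtime from both sides by truncated exponential series in $\mu$. For $\ell\ge\ln n$, the expected runtime is polynomial when $C\ln n\le\mu=O(\log n)$. It is superpolynomial when $\mu=\omega(\log n)$ or $\mu\le\frac1{40}\ln n$, see Theorem 16. Thus every population size covered by [ZZCY21] is inefficient on this extension of their benchmark.

Our proofs need to follow the cGA long after it first samples $1^n$, including for population sizes with strong genetic drift. The main tool is a potential function that controls the frequencies from any starting state, for every $\mu\ge C\ln n$ (Lemma 4). It also avoids a step in the cGA proof of [ZZCY21] that does not hold as stated, see Section 5.3.

Section 2 gives the problems, the algorithm, and the related work. Section 3 studies the long-run behavior of the frequencies. Sections 4 and 5 treat constant and growing histories respectively, and Section 6 concludes.

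## 2 Preliminaries

### 2.1 Time-Linkage OneMax Problems

For a memory length $\ell\ge1$ and real weights $w_{i,s}$, we consider the maximization of
$$f_w(x^{t-\ell},\dots,x^t)=\sum_{i=1}^n x_i^t+\sum_{s=1}^{\ell}\sum_{i=1}^n w_{i,s}\,x_i^{t-s}\tag{1}$$
over consecutive solutions in $\{0,1\}^n$. A sequence is optimal if and only if $x^t=1^n$, $x_i^{t-s}=0$ whenever $w_{i,s}<0$, and $x_i^{t-s}=1$ whenever $w_{i,s}>0$.

Let $z\ge1$ be the number of negative weights, and let $k$ be the number of positions that have a negative weight. Without loss of generality, these positions are $1,\dots,k$. We write $z_i$ for the number of negative weights of position $i$.

The problem with $w_{1,1}=\dots=w_{1,\ell}=-n$ and all other weights $0$ is denoted by OneMax$_{(0^\ell,1^n)}$. For $\ell=1$, it is OneMax$_{(0,1^n)}$.

### 2.2 The cGA

We use the time-linkage version [ZZCY21] of the cGA [HLG99], and store the last $\ell$ winners.

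> **Algorithm 1.** The cGA with population size $\mu$ and memory length $\ell$.
>
> Set $p^0=(\frac12,\dots,\frac12)$, and sample $X^{1-\ell},\dots,X^0$ from $p^0$. For $g=1,2,\dots$:
> 1. Sample two strings independently. In each, bit $i$ is $1$ with probability $p_i^{g-1}$, independently of the other bits.
> 2. Evaluate both with the history $X^{g-\ell},\dots,X^{g-1}$. Let the *winner* $X^g$ be the better one, or the first one in case of a tie. Let $Y^g$ be the other one.
> 3. Set $p^g=p^{g-1}+(X^g-Y^g)/\mu$, and cap each entry to $[\frac1n,1-\frac1n]$.

The runtime $T$ is the first $g\ge1$ for which $(X^{g-\ell},\dots,X^g)$ is optimal. It corresponds to $2T$ fitness evaluations. For the analysis, we let the process continue after $T$. Throughout, $n$ is sufficiently large, and we do not optimize constants.

As in [SW19], the frequencies are *well-behaved*, that is, $M:=(1-2/n)\mu$ is an even positive integer. Put $m=M/2$. Each position then has a *depth* $d_i\in[0..M]$, initially $m$, such that
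$$q_i:=1-p_i=q(d_i),\qquad\text{where } q(d):=\frac1n+\frac d\mu .$$
Depth $0$ is the upper border, and depth $M$ is the lower border. We write $v(d)=q(d)(1-q(d))$, $v_i=v(d_i)$, $p_{\min}=\min_ip_i$, and
$$D=\sum_i d_i,\qquad Q=\sum_i q_i=1+\frac D\mu,\qquad V=\sum_i v_i\le Q.$$
The *state at time $g$* is $p^g$, and a superscript $g$ refers to this state. The symbol $\Delta$ denotes the change of a quantity in one generation.

We use two observations repeatedly.

- **Symmetry.** The historical part of (1) cancels when the two samples are compared. Hence $(p^g,X^g)_{g\ge1}$ is distributed as for the cGA on OneMax, and its law is invariant under permutations of the positions.
- **Sampling by uniform variables.** We generate each sampled bit from its own uniform variable $U\in[0,1]$. A bit in position $i$ is $0$ if and only if $U\le q_i$. As long as the two samples agree in position $i$, the value $q_i$ does not change.

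### 2.3 Literature Review on the cGA

The work closest to ours falls into three groups.

- *Large population sizes.* Following Droste [Dro06], Sudholt and Witt [SW19] proved the bound $O(\mu\sqrt n)$ on OneMax for polynomial $\mu\ge C\sqrt n\ln n$. The one-step description in Lemma 2(a) and the drift estimate for $D$ follow their analysis, which builds on [NSW10]. Doerr [Doe21] used an exponential rescaling of the sum of the frequencies for jump functions.
- *Small population sizes.* Lengler, Sudholt, and Witt [LSW21] showed that medium population sizes are slower on OneMax, and argued informally that logarithmic ones are efficient. Upper bounds in this regime were proved for the related algorithm UMDA, see [Wit19]. Neumann, Sudholt, and Witt [NSW10] showed that a similar ant algorithm needs exponential time when its updates are too strong. Lemma 15 adapts their idea to the cGA.
- *Benefits of genetic drift.* Florescu, Kaufmann, Lengler, and Schaller [FKLS24] proved that on Dynamic BinVal, a small population size with modified borders gives a quasi-linear runtime, while avoiding genetic drift costs at least quadratic time.

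Apart from standard drift and martingale arguments, we use only the following result.

**Theorem 1 ([SW19]).** *For $\mu\in\mathrm{Poly}(n)$, the expected time until the cGA on OneMax samples $1^n$ is $\Omega(\mu\sqrt n+n\log n)$.*

## 3 The Frequencies Settle Near the Upper Border

### 3.1 A Single Frequency

Each depth performs a lazy random walk that is biased towards $0$. The other positions influence it only through the size of the bias.

**Lemma 2.** *The following hold in every state.*

*(a) For each $i$, there is a number $b_i\in[(4V+2)^{-1/2},\,3/4]$ such that $d_i$ increases with probability $v_i(1-b_i)$ if $d_i<M$, and decreases with probability $v_i(1+b_i)$ if $d_i>0$. The next winner has a $0$ in position $i$ with probability at most $q_i$.*

*(b) If at least $n/2$ depths are $0$, then one of them becomes $1$ with probability at least $1/1536$.*

*(c) $\prod_{d=1}^{M-1}v(d)\ge30^{-M}$.*

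*Proof.* (a) Let $S$ be the number of ones of the first sample minus that of the second, both counted outside position $i$. Put $b_i=\Pr[S\in\{-1,0\}]$. The winner has a $1$ and the loser a $0$ in position $i$ with probability
$$v_i(\Pr[S\ge-1]+\Pr[S\le0])=v_i(1+b_i).$$
The opposite outcome therefore has probability $v_i(1-b_i)$. The winner has a $0$ with probability $q_i^2+v_i(1-b_i)\le q_i$.

Let $J$ be the number of other positions in which the samples differ. Given $J=j$, we have $S\in\{-1,0\}$ with probability $\binom j{\lfloor j/2\rfloor}2^{-j}\ge(2j+2)^{-1/2}$. Since $E[J]\le2V$, Jensen's inequality gives the lower bound on $b_i$. For $j\ge1$, this conditional probability is at most $1/2$. Moreover, $\Pr[J=0]\le(1-1/n)^{n-1}\le1/2$. Hence $b_i\le3/4$.

(b) Let $Z$ count the depths that change from $0$ to $1$. By (a), $E[Z]\ge\frac n2\cdot\frac1{2n}\cdot\frac14=\frac1{16}$. Also, $Z$ is at most the number of positions of depth $0$ in which the samples differ. This number is binomial with mean at most $2$, so $E[Z^2]\le6$. The claim follows from $\Pr[Z\ge1]\ge E[Z]^2/E[Z^2]$.

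(c) We have $v(d)\ge d(M-d)/\mu^2$ and $\mu/2\le M\le\mu$. So the product is at least $(M!/\mu^M)^2\ge(2e)^{-2M}$. ∎

As long as the bias is bounded from below, large depths are rarely visited.

**Lemma 3.** *Let $\alpha\le\beta$ be finite stopping times with $E[\beta-\alpha]\le t$, and fix a position $i$ and a depth $d^*$. Suppose that $d_i^\alpha\le d^*$ whenever $\alpha<\beta$, and that $b_i^g\ge b>0$ for all $g\in[\alpha,\beta)$. Let $t_d$ be the expected number of $g\in[\alpha,\beta)$ with $d_i^g=d$. Then for all $d\in[d^*..M]$,*
$$v(d)\,t_d\le(1-b)^{d-d^*}v(d^*)\,t .$$
*The right-hand side also bounds the probability that $d_i$ moves from $d$ to $d+1$ between the times $\alpha$ and $\beta$.*

*Proof.* For $d>d^*$, there are at most as many moves from $d$ to $d-1$ as from $d-1$ to $d$. Taking expectations and using Lemma 2(a), we obtain $v(d)t_d\le(1-b)v(d-1)t_{d-1}$. The first claim follows by induction from $t_{d^*}\le t$. The second holds because the expected number of moves from $d$ to $d+1$ is at most $v(d)t_d$. ∎

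### 3.2 Convergence Analysis

When $V$ is large, the total depth $D$ decreases in expectation. When $V$ is small, this can fail, because frequencies keep leaving the upper border. In that case, however, all biases are bounded below by a constant. A convex function of the depths that almost ignores the small ones then has essentially no positive drift. The following potential interpolates between these two measures of progress.

**Lemma 4.** *There are constants $c_1>0$ and $C_1\ge1$ such that for $\mu\ge C_1\ln n$ we have $\varepsilon:=e^{-c_1\mu}\le n^{-2}$, and the following holds. There are a function $\Psi\ge0$ of the state and a set of states, called* settled*, both invariant under permutations of the positions, such that:*

*(a) $\mu(Q-101)\le\Psi\le\mu Q$.*

*(b) In a settled state, all depths are below $m$, $Q\le201$, and $\Psi=O(1)$. In an unsettled state, $\Psi\ge1$.*

*(c) In every state, $E[\Delta\Psi]\le\varepsilon$. In an unsettled state, $E[\Delta\Psi]\le-c_1\max\{p_{\min}\sqrt Q,\;Q/n\}$.*

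*Proof.* **Construction.** Let $\theta=1/30$ and $\gamma_d=\min\{1,(1+\theta)^{d-m}\}$. Define $\varphi(d)=\kappa\sum_{j=1}^d\gamma_j$, where $\kappa$ is chosen so that $\varphi(M)=M$. Then $\kappa\in[1,2]$, the function $\varphi$ is convex, and $1\le\varphi(m)\le62$. Put
$$\Phi=\sum_i\varphi(d_i),\qquad W=D-\Phi.$$

The function $d-\varphi(d)$ is concave, vanishes at $0$ and $M$, has increments in $[-1,1]$, and is at least $m/2$ at $d=m$. With $\delta=\min\{d,M-d\}$, it therefore lies in $[\delta/2,\delta]$. Since $\delta/(2\mu)\le v(d)\le1/n+\delta/\mu$, we get
$$\frac W{2\mu}\le V\le1+\frac{2W}\mu.\tag2$$

Let $a=100\mu$ and $\eta=e^{-2613}$, and define
$$\Psi=\Phi+h(W),\qquad h(x)=\begin{cases}\eta^{-1}e^{\eta(x-a)},&x\le a,\\ \eta^{-1}+x-a,&x>a.\end{cases}$$
We call a state settled if $W<a$ and all depths are below $m$.

Part (a) follows from $x-a\le h(x)\le x+1/\eta$ for $x\ge0$, and from $1/\eta\le\mu$. In a settled state, $D\le2W<200\mu$ and $h(W)\le1/\eta$, and convexity gives $\Phi\le62D/m=O(1)$. In an unsettled state, $h(W)\ge1$ or $\Phi\ge\varphi(m)\ge1$. This proves (b).

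**Linearization.** Let $N$ be the number of positions in which the samples differ, so that $|\Delta W|\le N$. Write $h'=h'(W)\in(0,1]$ and $y=\max\{W-a,0\}$, and let
$$R=h(W+\Delta W)-h(W)-h'\,\Delta W.$$
If $W\le a$, Taylor's theorem gives $R\le\frac12N^2\eta h'e^{\eta N}$. If $W>a$, it gives $R\le\frac\eta2\max\{N-y,0\}^2$. In both cases, $R\le\eta h'e^{2N-y}$.

The variable $N$ is a sum of independent indicators with total mean $2V$, so $E[e^{2N}]\le e^{13V}$. By (2), $V\le201+2y/\mu$. For $\mu\ge26$, our choice of $\eta$ thus gives $E[R]\le h'$. Consequently,
$$E[\Delta\Psi]\le(1-h')\,E[\Delta\Phi]+h'\,(E[\Delta D]+1).\tag3$$

**Drift of $D$.** The positions of depth $0$ contribute at most $1$ to $E[\Delta D]$ and at most $1$ to $V$. Every other position contributes at most $-2b_iv_i$ to $E[\Delta D]$. Hence
$$E[\Delta D]+1\le2-\frac{2\max\{V-1,0\}}{\sqrt{4V+2}}.$$
If $W\ge50\mu$, then $V\ge25$ by (2), and the right-hand side is at most $-\sqrt V/2$. If $W<50\mu$, then the second term of (3) is at most $2e^{-50\eta\mu}$.

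**Drift of $\Phi$.** This matters only for $W<a$, since otherwise $h'=1$. Then $V\le201$, and so $b_i\ge\theta$ for all $i$. As $\gamma_{d+1}\le(1+\theta)\gamma_d$, a position of depth $d\ge1$ contributes at most
$$\kappa v_i\big((1-b_i)\gamma_{d+1}-(1+b_i)\gamma_d\big)\le\kappa v_i\gamma_d(\theta-2b_i)\le-\theta v_i\gamma_d$$
to $E[\Delta\Phi]$. The positions of depth $0$ contribute at most $2\gamma_1$ in total.

**Conclusion.** Inserting both estimates into (3), we obtain
$$E[\Delta\Psi]\le2\gamma_1+2e^{-50\eta\mu}-(1-h')\,\theta\sum_{i:\,d_i\ge m}v_i-\mathbf 1_{\{W\ge50\mu\}}\frac{h'\sqrt V}2 .\tag4$$
For small $c_1$, the first two terms sum to at most $\varepsilon$. This proves the first claim of (c). We take $C_1=2/c_1$.

Now let the state be unsettled. If $h'\ge1/2$, then $W\ge50\mu$, and (4) is at most $\varepsilon-\sqrt V/4\le\varepsilon-\sqrt{p_{\min}Q}/4$.

If $h'<1/2$, then $W<a$. So $V\le201$, and the number $L$ of depths that are at least $m$ is positive. It follows that $Q\le L+2V\le403L$ and
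$$\sum_{i:\,d_i\ge m}v_i\ge\frac{Lp_{\min}}2\ge\frac{p_{\min}Q}{806}.$$
Thus (4) is at most $\varepsilon-\theta p_{\min}Q/1612$.

Both $p_{\min}Q$ and $\sqrt{p_{\min}Q}$ are at least $\max\{p_{\min}\sqrt Q,Q/n\}\ge1/n$. Since $\varepsilon\le n^{-2}$, the second claim of (c) holds for small $c_1$. ∎

For the rest of this section, let $\mu\ge C_1\ln n$, and let $\tau$ be the first time at which the state is settled.

For a finite stopping time $\alpha$, the sequence $\Psi^{\alpha+j}+\varepsilon(t-j)$, $j\in[0..t]$, is a non-negative supermartingale. Hence, conditional on the process up to time $\alpha$, we have for all $x>0$
$$\Pr\Big[\max_{0\le j\le t}\Psi^{\alpha+j}\ge x\Big]\le\frac{\Psi^\alpha+\varepsilon t}x.\tag5$$

**Lemma 5.** *From any state, $E[\tau]=O(\mu n\log(\mu n))$. There is a constant $C_2$ such that, from the initial state, $E[\tau]=O(\mu\sqrt n)$ for $\mu\ge C_2\sqrt n\ln n$.*

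*Proof.* In unsettled states, $1\le\Psi\le\mu n$ and $E[\Delta\Psi]\le-c_1\Psi/(\mu n)$. Hence $\Pr[\tau>g]\le\mu n(1-c_1/(\mu n))^g$, which gives the first claim.

Let $\sigma$ be the first time at which some depth is at least $3M/4$. Before $\min\{\tau,\sigma\}$, we have $p_{\min}\ge1/4$, and so $E[\Delta\Psi]\le-\frac{c_1}4\sqrt{\Psi/\mu}$. By concavity, $\sqrt\Psi$ decreases by at least $c_1/(8\sqrt\mu)$ in expectation. Additive drift gives $E[\min\{\tau,\sigma\}]=O(\mu\sqrt n)$.

We apply Lemma 3 to each position, with $\alpha=0$, $\beta=\min\{\tau,\sigma\}$, $d^*=m$, and $b=(n+2)^{-1/2}$. This gives $\Pr[\sigma<\tau]=O(\mu n^{3/2})e^{-\mu/(5\sqrt n)}$. By the first claim, the time after $\sigma$ contributes $o(1)$ to $E[\tau]$ when $C_2$ is large. ∎

### 3.3 Before and After Settling

Before time $\tau$, a frequency at the lower border can produce long runs of zeros. However, $1^n$ is only likely to be sampled when few positions lag behind. By symmetry, a given position is unlikely to be one of them.

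**Lemma 6.** *Let $j\ge2$ be a constant. With probability $1-O(\mu/n)$, there is no $g\in[0,\tau)$ such that $X^{g+j}=1^n$ and one of $X_1^{g+1},\dots,X_1^{g+j-1}$ is $0$.*

*Proof.* Fix $g$ and condition on the process up to time $g$. At the cost of a factor of $2$, we specify which sample of generation $g+j$ equals $1^n$.

Call *frozen* the bits that the uniform variables of the next $j$ generations would produce if the frequencies stayed at $p^g$. In each position, the true and frozen bits coincide up to and including the first generation in which the two frozen bits differ. The event in question therefore requires the following.

- In position $1$, the $2j$ frozen bits are not all equal. This has probability at most $4jv_1$.
- In each position $i\ge2$, either the specified frozen bit is $1$, or the frozen bits differ in an earlier generation and the specified uniform variable lies in $(q_i-j/\mu,q_i]$. This has probability at most $p_i(1+2j^2q_i/\mu)$.

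These requirements are independent. Since $\prod_ip_i\le p_{\min}e^{1-Q}$ and $\mu\ge4j^2$, the event has probability $O(q_1p_{\min}e^{-Q/2})$.

We sum over $g<\tau$ and take expectations. By symmetry, $q_1$ can then be replaced by $Q/n$. The total probability is thus
$$O\Big(\frac1n\Big)\,E\Big[\sum_{g<\tau}Q^g\,p^g_{\min}\,e^{-Q^g/2}\Big].$$

At the first time with $Q<x$, we have $\Psi\le\mu x$. From then until $\tau$, the potential loses at least $c_1p_{\min}$ per generation in expectation. Hence
$$E\Big[\sum_{g<\tau}p^g_{\min}\mathbf 1_{\{Q^g<x\}}\Big]\le\frac{\mu x}{c_1}.$$
Grouping the states by the integer $x\ge2$ with $x-1\le Q<x$, we bound the previous expectation by $\sum_xx^2e^{-(x-1)/2}\mu/c_1=O(\mu)$. ∎

After time $\tau$, the biases stay large for a long time. Given a constant $k$ and a horizon $t\in\mathbb N$, define a stopping time $\beta$ as follows. If one of $d_1^\tau,\dots,d_k^\tau$ is positive, let $\beta=\tau$. Otherwise, let $\beta$ be the first $g\ge\tau$ with $\Psi^g>\mu$, or $\max_{i\le k}d_i^g\ge m$, or $g=\tau+t$.

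**Lemma 7.** *We have $b_i^g\ge1/21$ for all $i$ and all $g\in[\tau,\beta)$. For an absolute constant $c_2>0$,*
$$\Pr[\beta<\tau+t]=O\Big(\frac\mu n+\frac1\mu+te^{-c_2\mu}\Big).$$

*Proof.* If $\Psi\le\mu$, then $V\le Q\le102$, and Lemma 2(a) gives the first claim.

By symmetry, $\Pr[d_i^\tau>0]\le E[D^\tau]/n\le200\mu/n$. By (5) and Lemma 4(b), the potential exceeds $\mu$ within $t$ generations after $\tau$ with probability $O(1/\mu)+\varepsilon t$. By Lemma 3 with $d^*=0$, a given position $i\le k$ reaches depth $m$ between $\tau$ and $\beta$ with probability at most $(20/21)^{m-1}t$. A union bound completes the proof. ∎

For upper bounds, it is enough to find a way to the optimum from the settled states.

**Lemma 8.** *Suppose that from every settled state and every history, the optimum is found within $\Lambda$ generations with probability at least $\rho$. Then $E[T]\le E[\tau]+O(n+\Lambda/\rho)$.*

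*Proof.* Let $A$ and $B$ be the numbers of times in $[\tau,T)$ with a settled and an unsettled state, respectively. Whenever the state is settled and no trial is running, we start a trial of $\Lambda$ generations. The expected number of trials started before $T$ is at most $1/\rho$, so $E[A]\le\Lambda/\rho$.

We sum the drift bounds of Lemma 4(c) over $[\tau,\min\{T,\tau+t\})$ and let $t\to\infty$. Since $\Psi\ge0$ and $\Psi^\tau=O(1)$, this gives $\frac{c_1}nE[B]\le O(1)+\varepsilon E[A]$. The claim follows from $T\le\tau+A+B$ and $\varepsilon\le n^{-2}$. ∎

## 4 Constant Memory Has a Tight Runtime Formula

In this section, $\ell$ and $z$ are constants, and hidden constants may depend on them. We write
$$H=n^k\min\{\mu,n\}^{z-k}.$$

### 4.1 Upper Bound

The proof in [ZZCY21] asks both samples to have the required zero. It is cheaper to let one sample have it, and to let the other sample lose because of zeros elsewhere. This also lowers the relevant frequency.

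**Lemma 9.** *For $\mu\ge C_1\ln n$, we have $E[T]\le E[\tau]+O(H)$.*

*Proof.* Start in a settled state. Since $1-q\ge4^{-q}$ for $q\in[0,1/2]$, we have $\prod_ip_i\ge\pi_0:=4^{-201}$.

For $j\in[1..\ell]$, let $Z_j=\{i:w_{i,\ell+1-j}<0\}$. In the $j$-th next generation, we require that the first sample has its zeros exactly in $Z_j$. We also require that the second sample has no zero in $[1..k]$ and at least $k$ zeros elsewhere.

The first sample then wins. The depths in $Z_j$ increase by one, the other depths in $[1..k]$ do not change, and no further depth increases. So throughout these generations, $\prod_{i>k}p_i\ge\pi_0$ and $p_i\ge1/4$ for $i\le k$.

The number of zeros of the second sample outside $[1..k]$ stochastically dominates $\mathrm{Bin}(n-k,1/n)$. It is thus at least $k$ with probability $\Omega(1)$. Hence the $j$-th requirement is met with probability $\Omega(\prod_{i\in Z_j}q_i)$.

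For the first zero of a position, we use $q_i\ge1/n$. For each later one, we use $q_i\ge q(1)\ge1/\min\{\mu,n\}$. Finally, generation $\ell+1$ samples $1^n$ with probability $\Omega(1)$. Lemma 8 applies with $\Lambda=\ell+1$ and $\rho=\Omega(1/H)$. ∎

### 4.2 Lower Bound

We have to show that excursions of the linked frequencies give no faster way to the optimum. These frequencies are not independent, so for $\mu\le n$ we bound their joint exponential moments.

**Lemma 10.** *There is a constant $C_3$, depending on $\ell$ and $z$, such that for $C_3\ln n\le\mu\le n$ and all $t\in\mathbb N$,*
$$\Pr[T\le t]=O\Big(\frac\mu n+\frac1\mu+\frac tH\Big).$$

*Proof.* Choose $C_3\ge C_1$ so that $e^{-c_2\mu}\le n^{-z}\le1/H$. In the first $\ell$ generations, all frequencies are at most $3/4$, so $\Pr[T\le\ell]=e^{-\Omega(n)}$.

For $g\ge0$, let $F_g$ be the event that $(X^{g+1},\dots,X^{g+\ell+1})$ is optimal. By Lemma 6 with $j=\ell+1$, some $F_g$ with $g<\tau$ occurs with probability $O(\mu/n)$. By Lemma 7, it remains to show that some $F_g$ with $g\in[\tau,\beta)$ occurs with probability $O(t/H)$.

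Condition on the process up to time $g$. For each $i\le k$, the event $F_g$ requires $z_i$ zeros among the next $2\ell$ bits sampled in position $i$. The first zero is sampled at the present depth $d_i$. So one of the $2\ell$ uniform variables is at most $q(d_i)$, and $z_i-1$ others are at most $q(d_i+\ell)$. These conditions are independent for different $i$. The conditional probability of $F_g$ is therefore
$$O\Big(\prod_{i\le k}q(d_i)\,q(d_i+\ell)^{z_i-1}\Big).\tag6$$

Let $\xi=1/(42k)$. Put $\chi(0)=0$ and $\chi(d)=e^{\xi d}$ for $d\ge1$. For $I\subseteq[1..k]$, let $P_I=\prod_{i\in I}\chi(d_i)$. Since $q(d)\le(d+1)/\mu$, the $i$-th factor of (6) is $O(\mu^{1-z_i})\,(1/n+\chi(d_i)/\mu)$. Hence (6) is at most
$$O\Big(\frac1H\Big)\sum_{I\subseteq[1..k]}\Big(\frac n\mu\Big)^{|I|}P_I .\tag7$$

Let $A_I(u)=E[P_I^{\tau+u}\mathbf 1_{\{\tau+u<\beta\}}]$. We claim that $A_I(u)=O((\mu/n)^{|I|})$, uniformly in $u\ge0$. This is clear for $I=\emptyset$. For $I\ne\emptyset$, consider a time in $[\tau,\beta)$, and let $J=\{i\in I:d_i=0\}$.

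Suppose first that $J=\emptyset$, and put $Y=\sum_{i\in I}\Delta d_i$. The next value of $P_I$ is at most $P_Ie^{\xi Y}$. We have $|Y|\le k$, $E[Y]\le-\frac2{21}\sum_{i\in I}v_i$, and $E[Y^2]\le2k\sum_{i\in I}v_i$. Also, $v_i\ge1/(2\mu)$ for $i\in I$. Thus
$$E[e^{\xi Y}]\le1+\xi E[Y]+\xi^2E[Y^2]\le1-\frac\xi{21}\sum_{i\in I}v_i\le1-\frac\xi{42\mu}.$$

If $J\ne\emptyset$, then the next value of $P_I$ is $0$ unless the samples differ in all positions of $J$. This has probability at most $(2/n)^{|J|}$, and the next value is then at most $2P_{I\setminus J}$.

Together, the two cases give
$$A_I(u+1)\le\Big(1-\frac\xi{42\mu}\Big)A_I(u)+2\sum_{\emptyset\ne J\subseteq I}\Big(\frac2n\Big)^{|J|}A_{I\setminus J}(u).$$
By induction on $|I|$, the last sum is $O(\mu^{-1}(\mu/n)^{|I|})$. Since $A_I(0)=0$, the claim follows. Taking expectations in (7) and summing over $u\in[0..t-1]$ gives $O(t/H)$. ∎

Lemma 10 says nothing when $\mu/n$ is large. In that range, we use the symmetry once for each scale of $Q$.

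**Lemma 11.** *Let $c_0>0$ be a constant and $\mu\ge c_0n$. Then $E[T]=\Omega(n^z)$.*

*Proof.* Let $t\le n^z$, so that $\varepsilon t\le1$, and let $F_g$ be as above. Within $\ell$ generations, each $q_i$ grows by a factor of at most $1+\ell/c_0$, and $Q$ decreases by at most $\ell/c_0$. A generation samples $1^n$ with probability at most $2e^{-Q}$. So the conditional probability of $F_g$, given the process up to time $g$, is
$$O\Big(e^{-Q}\prod_{i\le k}q_i^{z_i}\Big)=O\Big(e^{-Q}\sum_{i\le k}q_i^z\Big).\tag8$$

For a power of two $K\ge256$, let $\alpha_K\le\tau$ be the first time with $Q\le K$. If some $i\le k$ has $q_i>K^2/n$ at this time, put $\beta_K=\alpha_K$. Otherwise, let $\beta_K$ be the first $g\ge\alpha_K$ with $Q^g>K^2$ or $g=\alpha_K+t$.

By symmetry, $E[q_i^{\alpha_K}]\le K/n$. Markov's inequality, (5), and Lemma 4(a) give
$$\Pr[\beta_K<\alpha_K+t]\le\frac kK+\frac{K+1}{K^2-101}.$$
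Fix a constant power of two $K_0\ge256$ such that these bounds sum to at most $1/4$ over all powers of two $K\ge K_0$.

Suppose that none of these events occurs. For $g<t$, let $K$ be the least power of two with $K\ge\max\{K_0,Q^g\}$. Then $g\in[\alpha_K,\beta_K)$ and $Q^g\ge K/2-K_0$. A union bound and (8) therefore give
$$\Pr[\ell<T\le t]\le\frac14+\sum_{K\ge K_0}O(e^{-K/2})\sum_{i\le k}E\Big[\sum_{g\in[\alpha_K,\beta_K)}(q_i^g)^z\Big].$$

We apply Lemma 3 to $[\alpha_K,\beta_K)$ with $b=1/(3K)$ and with the largest depth $d^*$ that satisfies $q(d^*)\le K^2/n$. For $j\in[0..M-d^*]$, we have
$$\frac{v(d^*)}{v(d^*+j)}\le\frac{1-q(d^*)}{1-q(d^*+j)}\le1+\frac j{c_0},\qquad q(d^*+j)\le\frac{K^2+j/c_0}n.$$
So the inner expectation is at most
$$\frac t{n^z}\sum_{j\ge0}\Big(1-\frac1{3K}\Big)^j\Big(1+\frac j{c_0}\Big)\Big(K^2+\frac j{c_0}\Big)^z=O(K^{2z+2})\,\frac t{n^z},$$
where the term $j=0$ accounts for all depths up to $d^*$.

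The sum over $K$ converges, and $\Pr[T\le\ell]=o(1)$. Hence $\Pr[T\le t]\le1/4+o(1)+O(t/n^z)$. Taking $t$ to be a small constant multiple of $n^z$ proves the lemma. ∎

We can now state the main result for constant memory.

**Theorem 12.** *Let $\ell,z\ge1$ be constants. There is a constant $C$ such that the following holds for every problem (1) with $z$ negative weights in $k$ positions, and every $\mu\in\mathrm{Poly}(n)$ with $\mu\ge C\ln n$. The expected runtime of the cGA is $\Omega(\mu\sqrt n+n\log n+H)$ and $O(\mu n\log n+H)$. If $\mu\ge C\sqrt n\ln n$, or $k\ge2$, or $z\ge3$, then*
$$E[T]=\Theta\big(\mu\sqrt n+n^k\min\{\mu,n\}^{z-k}\big).$$

*Proof.* Let $C=\max\{C_2,C_3\}$. For a small constant $c_0$ and $\mu\le c_0n$, Lemma 10 with $t=\lfloor c_0H\rfloor$ gives $\Pr[T\le t]\le1/2$. For $\mu\ge c_0n$, we use Lemma 11 and $H\le n^z$. Thus $E[T]=\Omega(H)$. Since the optimum requires sampling $1^n$, Theorem 1 gives the other terms of the lower bound.

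Lemmas 5 and 9 give $E[T]=O(\mu n\log n+H)$ in general, and $E[T]=O(\mu\sqrt n+H)$ for $\mu\ge C\sqrt n\ln n$. For smaller $\mu$, we have $H\ge n^2$ if $k\ge2$, and $H\ge n\mu^2$ if $z\ge3$. In both cases, $\mu n\log n=O(H)$. ∎

For OneMax$_{(0,1^n)}$, we have $k=z=1$. The expected runtime is thus $\Theta(\mu\sqrt n)$ for polynomial $\mu\ge C\sqrt n\ln n$, which is $\Theta(n\log n)$ at the lower end of this range. By Theorem 1, no polynomial population size is asymptotically better.

## 5 Long Memory Needs a Logarithmic Population Size

We now consider OneMax$_{(0^\ell,1^n)}$ for $1\le\ell\le n$. All constants in this section are independent of $\ell$. We write
$$\mathcal E_\ell(x)=\sum_{j=0}^{\ell-1}\frac{x^j}{j!}.$$

### 5.1 Runtime Analysis

Each zero in a run makes the next one cheaper. Once the first frequency has reached the lower border, up to $n$ further zeros come with constant probability.

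**Lemma 13.** *There is a constant $C_4$ such that $E[T]\le E[\tau]+O(n\,\mathcal E_\ell(C_4\mu))$ for $\mu\ge C_1\ln n$.*

*Proof.* We use Lemma 8. Call a generation a *push* if the first sample is $01^{n-1}$, and the second sample starts with $1$ but is not $1^n$. In a push, the first sample wins, $d_1$ increases unless it is $M$, and $\pi:=\prod_{i\ge2}p_i$ does not decrease.

Along a sequence of pushes from a settled state, we have $\pi_0\le\pi\le1/2$, with $\pi_0=4^{-201}$ as before. Each push thus has probability $v(d_1)\pi(1-\pi)\ge v(d_1)\pi_0/2$.

*Case $\ell\le M/4$.* We require $\ell$ pushes followed by the sample $1^n$. Throughout, $p_1\ge1/4$. After $j$ pushes, $q_1\ge q(j)\ge\max\{1/n,j/\mu\}$. Hence we can take $\Lambda=\ell+1\le2^\ell$ and
$$\rho=\Big(\frac{\pi_0}8\Big)^{\ell+1}\frac{(\ell-1)!}{n\mu^{\ell-1}}.$$
This gives $\Lambda/\rho=O(n\,\mathcal E_\ell(16\mu/\pi_0))$.

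*Case $\ell>M/4$.* We first require pushes until $d_1=M$. By Lemma 2(c), this has probability at least $\frac1{2n}(\pi_0/60)^M$. Afterwards, $Q\le202$.

With probability $(1-1/n)^{2\ell}\ge1/16$, all samples of the next $\ell$ generations start with $0$. By (5), with probability at least $31/32$, the potential stays below $32\cdot203\mu$ in these generations. Both events occur with probability at least $1/32$, and then $Q=O(1)$.

Every frequency satisfies $p_i\ge n^{-2q_i}$, since $p_i\ge4^{-q_i}$ for $q_i\le1/2$ and $p_i\ge1/n$ otherwise. So the next generation samples $1^n$ with probability at least $n^{-2Q}=n^{-O(1)}$.

With $\Lambda=M+\ell+1$ and $n\le e^\mu$, we obtain $\Lambda/\rho=e^{O(\mu)}$. The term $j=\lfloor M/4\rfloor\le\ell-1$ shows that $\mathcal E_\ell(C_4\mu)\ge C_4^{\,j}\ge C_4^{\mu/10}$. This is at least $\Lambda/\rho$ for large $C_4$. ∎

The lower bound has the same form.

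**Lemma 14.** *There are constants $c_5,C_5>0$ such that for $C_5\ln n\le\mu\le n$ and all $t\in\mathbb N$,*
$$\Pr[T\le t]=O\Big(\frac\mu n+\frac1\mu+\frac t{n\,\mathcal E_\ell(c_5\mu)}\Big).$$

*Proof.* Let $c_5=\min\{1/42,c_2/2\}$ and $C_5=\max\{C_1,2/c_2\}$. Then $e^{c_2\mu}\ge n\,\mathcal E_\ell(c_5\mu)$.

We exclude three events. First, $\Pr[T\le\tau+1]=O(\mu/n)$, by Lemma 6 with $j=2$ and by $\Pr[T=1]\le2^{1-n}$. Second, $\Pr[X_1^{\tau+1}=0]\le E[q_1^\tau]\le201/n$, by Lemma 2(a) and symmetry. Third, Lemma 7 with $k=1$ shows that $\Pr[\beta<\tau+t]$ is within the claimed bound.

Suppose that $T\le t$ and that none of these events occurs. Then the run of $\ell$ zeros preceding generation $T$ begins after generation $\tau+1$. So for each $r\in[1..\ell]$, there is a $g\in[\tau,\beta)$ with $X_1^{g+1}=\dots=X_1^{g+r}=0$.

Given the process up to time $g$ with $d_1^g=d<m$, Lemma 2(a) bounds the probability of these $r$ zeros by
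$$\prod_{j=0}^{r-1}q(d+j)\le2v(d)\prod_{j=1}^{r-1}\frac{d+j+1}\mu=2v(d)\,\frac{(r-1)!}{\mu^{r-1}}\binom{d+r}{r-1}.$$
Lemma 3 with $d^*=0$ gives $v(d)t_d\le(20/21)^dt/n$. Moreover, $\sum_{d\ge0}\binom{d+r}{r-1}x^d\le x^{-1}(1-x)^{-r}$ for $x\in(0,1)$. Hence such a $g$ exists with probability at most
$$\frac{45t}n\cdot\frac{(r-1)!}{(\mu/21)^{r-1}}.$$
We choose the best $r$. The claim follows from $\max_{j<\ell}(\mu/21)^j/j!\ge\frac12\mathcal E_\ell(\mu/42)$. ∎

### 5.2 The Efficient Population Sizes

Lemmas 13 and 14 favor small population sizes. If $\mu$ is too small, however, frequencies reach the lower border faster than they leave it.

**Lemma 15.** *If $\mu\le\frac1{40}\ln n$, then the expected time until $1^n$ is sampled is $e^{\Omega(\sqrt n)}$.*

*Proof.* By Lemma 2(a) and (c), a depth in $[1..M-1]$ increases in every generation until it equals $M$ with probability at least $120^{-M}\ge n^{-1/8}$.

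Let $R=\lceil\sqrt n\rceil$, and let $L$ be the minimum of $R$ and the number of positions of depth $M$. At time $m$, the expected number of such positions is at least $n^{7/8}$. So $L=R$ at time $m$ with probability at least $n^{-1/8}/2$. In the first $m$ generations, all bits are sampled at positive depths, so $1^n$ appears with probability at most $2me^{-n/\mu}$. It therefore suffices to prove the claim from a state with $L=R$.

Divide the time into blocks of $M$ generations. At the start of a block, fix $L$ positions of depth $M$. Let $Y$ be the number of their $2ML$ uniform variables in this block that exceed $1-1/n$. Then
$$E[e^Y]\le e^{4MR/n}\le1+n^{-1/3}.$$
At most $Y$ of the fixed positions receive a $1$ in the block, and the others stay at depth $M$. Thus the block samples $1^n$ with probability at most $\Pr[Y\ge L]\le2e^{-L}$.

Suppose that $L<R$. Then with probability $\Omega(n^{-1/8})$, a further position ends the block at depth $M$. Indeed, either some depth already lies in $[1..M-1]$, or Lemma 2(b) provides one after one generation with constant probability. This depth then increases to $M$ with probability at least $n^{-1/8}$. It stays there until the block ends with probability at least $1-2M/n$.

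So if $L<R$, the value $L'$ at the end of the block satisfies
$$E[e^{-L'}]\le e^{-L}\big(E[e^Y]-\Omega(n^{-1/8})\big)\le e^{-L}.$$
If $L=R$, then $E[e^{-L'}]\le2e^{-R}$. Hence $E[e^{-L}]\le je^{-R}$ at the start of the $j$-th block.

The first $J$ blocks thus sample $1^n$ with probability at most $2J^2e^{-R}$. This is $o(1)$ for $J=\lfloor e^{R/3}\rfloor$. ∎

Combining these lemmas gives the main result for growing memory.

**Theorem 16.** *There are constants $c,C>0$ such that the following hold for the cGA on OneMax$_{(0^\ell,1^n)}$ with $1\le\ell\le n$.*

*(a) For $C\ln n\le\mu\le cn$,*
$$E[T]=\Omega\big(n\,\mathcal E_\ell(c\mu)\big)\qquad\text{and}\qquad E[T]=O\big(\mu n\log n+n\,\mathcal E_\ell(C\mu)\big).$$
*In particular, $E[T]=e^{\Theta(\mu)}$ in this range when $\ell\ge\mu$.*

*(b) Let $\ell\ge\ln n$. Then $E[T]$ is polynomial for $C\ln n\le\mu=O(\log n)$. It is superpolynomial for $\mu=\omega(\log n)$ and for $\mu\le\frac1{40}\ln n$.*

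*Proof.* (a) The upper bound follows from Lemmas 5 and 13. For small $c$, Lemma 14 gives $\Pr[T\le t]\le1/2$ when $t$ is a small constant multiple of $n\,\mathcal E_\ell(c_5\mu)$. This proves the lower bound. For the last statement, we use $n\le e^\mu$ and $\mathcal E_\ell(C\mu)\le e^{C\mu}$, as well as $\mathcal E_\ell(c\mu)\ge2^{\lfloor c\mu/2\rfloor}$ for $\ell\ge\mu$.

(b) The polynomial bound follows from (a) and $\mathcal E_\ell(C\mu)\le e^{C\mu}$. Lemma 15 covers $\mu\le\frac1{40}\ln n$.

Let $\mu=\omega(\log n)$. If $\mu\le cn$, then the term $j=\lceil\ln n\rceil-1$ gives $\mathcal E_\ell(c\mu)\ge(c\mu/j)^j=n^{\omega(1)}$. If $\mu>cn$, we note that an optimal sequence for memory $\ell$ ends in an optimal sequence for each shorter memory. Lemma 11 then gives $E[T]=\Omega(n^z)$ for every constant $z$. ∎

### 5.3 Some Notes

The cGA proof in [ZZCY21] repeatedly waits until all frequencies equal $1-1/n$ simultaneously. It charges $O(\mu\sqrt n)$ generations for each wait, with reference to [SW19]. The argument in [SW19], however, only reaches $Q=O(1)$ in this time. The state $D=0$ takes much longer, as we now show.

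Let $\nu=\min\{\mu,n\}\ge16$. Let $N$ count the positions of positive depth in which the samples differ. Then $E[N]\le4D/\nu$, and hence $E[e^N]\le e^{8D/\nu}$. If $D\le\delta\nu$ for a small constant $\delta>0$, then Lemma 2(b) gives
$$E[e^{-\Delta D}]\le e^{8\delta}-\frac{1-1/e}{1536}\le1.$$
If $D>\delta\nu$, then $E[e^{-D-\Delta D}]\le e^{-D/2}\le e^{-\delta\nu/2}$. Since $D^0\ge\nu$, we obtain
$$\Pr[D^g=0]\le E[e^{-D^g}]\le(g+1)e^{-\delta\nu/2}.$$
By a union bound, the expected time to reach $D=0$ is $e^{\Omega(\nu)}$.

The bound stated in [ZZCY21] is nevertheless true in our setting for polynomial $\mu\ge C\sqrt n\ln n$, since it follows from Theorem 12.

## 6 Conclusion and Outlook

We determined the order of the expected runtime of the cGA on OneMax with a linear time-linkage term of constant memory and constantly many negative weights, for all polynomial $\mu\ge C\sqrt n\ln n$. With at least two negatively linked positions or at least three negative weights, the result extends down to $\mu=C\ln n$. On OneMax$_{(0,1^n)}$, the best runtime is $\Theta(n\log n)$, the same as without time linkage. When the first bit is linked over $\ln n\le\ell\le n$ steps, only logarithmic population sizes can give a polynomial expected runtime.

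Our bounds do not match in general for $k=1$, $z\le2$, and $\mu<C\sqrt n\ln n$, where our estimate of the settling time dominates. We also leave open where between $\frac1{40}\ln n$ and $C\ln n$ the cGA becomes efficient. Finally, our proofs use that the historical term cancels when two samples are compared. Problems in which the history changes the ranking of the current samples will need different arguments.
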